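# On an Elementary Proof of the Asymptotic Expansion in the Random Allocation of Particles by Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.**

Let $s\ge 2$ sets of particles, of sizes between $1$ and $N-1$, be allocated independently and equiprobably into $N$ cells. We give a short, self-contained proof of the three-term local Edgeworth expansion for the number of empty cells, due to S. Sh. Mirakhmedov and Sh. M. Mirakhmedov, and correct some of its printed terms. One argument covers both fixed and increasing $s$. The remainder is at most an absolute constant times the variance to the power $-3/2$.

## 1. Introduction.

The number of empty cells is among the most studied statistics of random allocation; see Kolchin et al. (1978). Here there are $N$ cells and $s$ sets of particles, of sizes $n_1,\dots,n_s$, and the rules are these:

- The $l$-th set occupies $n_l$ distinct cells, all choices being equally likely.
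- The choices made by different sets are independent.

Let $\mu_0$ be the random variable (r.v.) counting the cells which receive no particle. In sampling terms, it counts the members of a population missed by $s$ independent samples without replacement.

Mikhailov (1980) proved asymptotic normality of $\mu_0$ for sets of equal size by the method of moments. Vatutin and Mikhailov (1982) showed that $\mu_0$ is distributed as a sum of independent Bernoulli r.v.'s, and obtained normal and Poisson approximations.

The local Edgeworth expansion is the main result of Mirakhmedov and Mirakhmedov (2009), cited below as MM. It has two forms there. Theorem 2 of MM treats fixed $s$ under two moment conditions. Its proof uses Bartlett's $s$-fold integral formula, the multivariate expansions of Bhattacharya and Rao (1976), and an inequality of Mukhin. Theorem 4 of MM lets $s$ increase. It starts from the Bernoulli representation, but the Bernoulli parameters are not explicit, so the coefficients are carried over formally from the case of fixed $s$.

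The later treatments of generalized urn models by Mirakhmedov et al. (2014) and Mirakhmedov (2026) also rest on Bartlett's formula. The second includes the present scheme. Its general local theorem (Theorem 3.4) has a constant depending on $s$ and leaves an integral of the characteristic function to be estimated.

We show that the multivariate analysis can be dropped altogether. The idea is to expand the factorial moments of $\mu_0$ in powers of $1/E\mu_0$ instead of $1/N$. The coefficients are then bounded, whatever $s$ and $n_l$ may be. This gives the cumulants which enter the expansion up to an absolute constant, and one Fourier integral on the line finishes the proof. We obtain both forms of the theorem, without the moment conditions. No result of the papers cited is assumed.

The approximating function is the one that MM define through their integrals (3.11). Their printed evaluation of these integrals, and the extra term in their Theorem 4, contain errors which make the literal statements false. We prove the corrected statements.

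Section 2 proves the Bernoulli representation. Section 3 expands the characteristic function, and Section 4 deduces the local theorem. Section 5, which is not needed for these proofs, checks that our expansion is the one defined in MM and justifies the corrections.

Throughout, $s\ge2$ and $1\le n_l\le N-1$. Once empty sets are discarded, this excludes only the cases where $\mu_0$ is constant. The constants $C$, and those implied by $O(\cdot)$, are absolute.

## 2. The Frobenius–Harper representation.

The following lemma is due to Vatutin and Mikhailov (1982); the technique is that of Harper (1967). The operator $x^n(d/dx)^n$ in the proof is also familiar from finite free probability; see Arizmendi et al. (2021).

**Lemma 1.** There are $a_1,\dots,a_N\in[0,1]$ such that $Ez^{\mu_0}=\prod_{m=1}^N(1-a_m+a_mz)$.

**Proof.** Let $e_{lm}$ be the indicator that cell $m$ is empty after $l$ sets, and put $A_l(x)=E\prod_m(x-e_{lm})$. The $l$-th set replaces $n_l$ uniformly chosen factors of the product by $x$. The $n$-th derivative of a product of monic linear factors is $n!$ times the sum of all products with $n$ factors deleted. Hence

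$$A_0(x)=(x-1)^N,\qquad A_l(x)=\frac{(N-n_l)!}{N!}\,x^{n_l}A_{l-1}^{(n_l)}(x).$$

By Rolle's theorem and induction, $A_s(x)=\prod_m(x-a_m)$ with all $a_m\in[0,1]$. Divide by $x^N$ and put $z=1-1/x$. ∎

Let $\lambda=E\mu_0$, let $\kappa_r$ be the $r$-th cumulant of $\mu_0$, and put $\gamma(v)=Ee^{iv(\mu_0-\lambda)}$. Lemma 1 has three standard consequences:

$$|\kappa_3|,\ |\kappa_4|\le\kappa_2\le\lambda, \tag{2.1}$$

$$|\gamma(v)|\le e^{-\kappa_2v^2/5},\qquad |v|\le\pi, \tag{2.2}$$

$$\gamma(v)=\exp\Big\{\sum_{r=2}^4\kappa_r\frac{(iv)^r}{r!}+O(\kappa_2|v|^5)\Big\},\qquad |v|\le1. \tag{2.3}$$

It suffices to check them for one Bernoulli r.v., with mean $a$ and variance $d=a(1-a)$. Its third and fourth cumulants are $d(1-2a)$ and $d(1-6d)$, which gives (2.1). For (2.2), use

$$|1-a+ae^{iv}|^2=1-4d\sin^2(v/2)\le e^{-4dv^2/\pi^2}.$$

For $|v|\le1$ the real part of $1-a+ae^{iv}$ is at least $\cos1$. Its logarithm has second derivative $-de^{iv}(1-a+ae^{iv})^{-2}$, and hence fifth derivative $O(d)$. This gives (2.3).

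## 3. Asymptotic expansion of the characteristic function of $\mu_0$.

Put $p_l=n_l/N$, $q_l=1-p_l$, $Q=q_1\cdots q_s$ and $\theta_l=Q/q_l$, so that $\lambda=NQ$. Let $\xi_1,\dots,\xi_s$ be independent Bernoulli r.v.'s with means $p_1,\dots,p_s$. Write $S$ for their sum and $I$ for the indicator of $\{S=0\}$. As in MM, set

$$g=I-Q+\sum_l\theta_l(\xi_l-p_l),\qquad \sigma^2=Q\,P\{S\ge2\},\qquad \tilde g=\frac g\sigma,\qquad \tilde\xi_l=\frac{\xi_l-p_l}{\sqrt{p_lq_l}},$$

and define $b_N$ by $\operatorname{Var}\mu_0=N\sigma^2(1+b_N)$. The coefficients of the expansion are

$$M_2=\sum_{j\ne l}(E\tilde g\tilde\xi_j\tilde\xi_l)^2,\qquad M_3=E\tilde g^3,\qquad M_4=E\tilde g^4-3-3\sum_l(E\tilde g^2\tilde\xi_l)^2,$$

where the first sum is over ordered pairs. Put

$$W_N(t)=e^{-t^2/2}\left(1+\frac{(it)^3M_3}{6\sqrt N}+\frac1N\Big(\frac{(it)^6M_3^2}{72}+\frac{(it)^4M_4}{24}+\frac{(it)^2M_2}{4}\Big)\right). \tag{3.1}$$

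**Theorem 1.** Let $s\ge2$ and $1\le n_l\le N-1$ for all $l$. Let $b=0$ or $b=b_N$, and put

$$B=\sqrt{N\sigma^2(1+b)},\qquad V(t)=W_N(t)-\tfrac b2(it)^2e^{-t^2/2}.$$

Then for all real $t$

$$\big|\gamma(t/B)\,\mathbb 1\{|t|\le\pi B\}-V(t)\big|\le CB^{-3}(1+|t|)^9e^{-t^2/5}.$$

The proof expresses both $\kappa_r$ and $M_r$ through the power sums

$$T_r=Q^r+\sum_l(\theta_l^r-Q^r),\qquad T=T_1.$$

The number $w_l=\theta_l-Q=\theta_lp_l$ is the probability that $\xi_l=S=1$. Hence $T=P\{S\le1\}$ and $\sigma^2=Q(1-T)$. For $r\ge1$ the function $w\mapsto(Q+w)^r-Q^r$ is superadditive on $[0,\infty)$, so

$$0\le T_r\le T^r\le1. \tag{3.2}$$

This inequality is what makes the estimates uniform in $s$. Also,

$$T^2-T_2=\sum_{j\ne l}w_jw_l=2Q\,P\{S=2\}\le2\sigma^2. \tag{3.3}$$

Put

$$c_3=1-3T+3T^2-T_2,\qquad c_4=1-7T+18T^2-16T^3-6T_2+12TT_2-2T_3.$$

**Lemma 2.** We have $0\le b_N\le1/(N-1)$ and

$$\kappa_2=N\sigma^2+\tfrac12(T^2-T_2)+O(\lambda^{-1}),\qquad \kappa_3=\lambda c_3+O(1),\qquad \kappa_4=\lambda c_4+O(1). \tag{3.4}$$

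**Proof.** We pass through factorial cumulants, as Bobecka et al. (2011) do in proving asymptotic normality for other allocation schemes. Write $(x)_k=x(x-1)\cdots(x-k+1)$. Counting ordered $k$-tuples of empty cells gives, for $k\le N$,

$$E(\mu_0)_k=(N)_k\prod_l\frac{(Nq_l)_k}{(N)_k}=\lambda^kF_k,\qquad F_k=\prod_{m=1}^{k-1}\left[\Big(1-\frac{mQ}\lambda\Big)^{1-s}\prod_l\Big(1-\frac{m\theta_l}\lambda\Big)\right].$$

If $\lambda<6$, then (3.4) is immediate from (2.1) and (3.2). Let $\lambda\ge6$ and $y_r=T_r/(r\lambda^r)$. For $k\le 4$ we have $\log F_k=-\sum_{r\ge1}y_r\sum_{m=1}^{k-1}m^r$. So by (3.2), with errors $O(\lambda^{-4})$,

$$F_2=e^{-y_1-y_2-y_3},\qquad F_3=e^{-3y_1-5y_2-9y_3},\qquad F_4=e^{-6y_1-14y_2-36y_3}.$$

Expanding the exponentials, we find the factorial cumulants:

$$\begin{aligned}
f_2&=\lambda^2(F_2-1)=\lambda^2(-y_1+\tfrac12y_1^2-y_2)+O(\lambda^{-1}),\\
f_3&=\lambda^3(F_3-3F_2+2)=\lambda^3(3y_1^2-2y_2)+O(1),\\
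f_4&=\lambda^4(F_4-4F_3-3F_2^2+12F_2-6)=\lambda^4(-16y_1^3+24y_1y_2-6y_3)+O(1).
\end{aligned}$$

Now (3.4) follows from the identities $\kappa_2=\lambda+f_2$, $\kappa_3=\lambda+3f_2+f_3$ and $\kappa_4=\lambda+7f_2+6f_3+f_4$.

For any $\lambda$, the formula for $E(\mu_0)_2$ can be rewritten as

$$\kappa_2-N\sigma^2=N(N-1)Q^2\Big[\prod_l(1-\varepsilon_l)-1+\sum_l\varepsilon_l\Big],\qquad \varepsilon_l=\frac{w_l}{(N-1)Q}\in[0,1].$$

By Bonferroni's inequalities the bracket lies between $0$ and $\sum_{j<l}\varepsilon_j\varepsilon_l$. With (3.3), this gives $0\le b_N\le 1/(N-1)$. ∎

The next lemma translates these coefficients into moments of $g$.

**Lemma 3.** $\sigma^2M_2=T^2-T_2$, $\ \sigma^3M_3=Qc_3$ and $\sigma^4M_4=Qc_4$.

**Proof.** The r.v. $h=g-I$ is an affine function of the $\xi_l$. So $Eg\tilde\xi_j\tilde\xi_l=EI\tilde\xi_j\tilde\xi_l=\sqrt{w_jw_l}$ for $j\ne l$, and (3.3) gives the first identity.

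Since $h=-T$ when $I=1$,

$$g^r=h^r+\big((1-T)^r-(-T)^r\big)I. \tag{3.5}$$

All sums over $l$ below are evaluated by the rules

$$\theta_lq_l=Q,\qquad \theta_lp_l=\theta_l-Q,\qquad \sum_l(\theta_l-Q)\theta_l^r=T_{r+1}-QT_r\quad(T_0=1).$$

Adding the Bernoulli cumulants, we find that the first four cumulants of $h$ are

$$-Q,\qquad Q(T-Q),\qquad Q(-T_2+3QT-2Q^2),\qquad Q(T_3-7QT_2+12Q^2T-6Q^3).$$

Therefore $Eh^2=QT$, $Eh^3=-QT_2$ and $Eh^4=QT_3+3Q^2(T^2-T_2)$. By (3.5), $Eg^2=\sigma^2$, $Eg^3=Qc_3$ and

$$Eg^4-3\sigma^4=Q(1-4T+6T^2-4T^3+T_3)-3Q^2(1-2T+T_2). \tag{3.6}$$

Given $\xi_l=1$, both $h$ and $I$ have mean $0$. Given $\xi_l=0$, their means are $-\theta_l$ and $\theta_l$. The conditional variance of $h$ is the same in both cases. Hence $Eg\tilde\xi_l=0$, and (3.5) gives $Eg^2\tilde\xi_l=-\sqrt{p_lq_l}\,\theta_l(\theta_l+1-2T)$. Thus

$$\sum_l(Eg^2\tilde\xi_l)^2=Q\big(T_3+2(1-2T)T_2+(1-2T)^2T\big)-Q^2(1-2T+T_2).$$

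Subtracting three times this from (3.6) leaves $Qc_4$. ∎

**Proof of Theorem 1.** Put $\rho_2=M_2/(2N)-b$, $\rho_3=M_3/\sqrt N$ and $\rho_4=M_4/N$. Then

$$V(t)=e^{-t^2/2}\Big(1+\sum_{r=2}^4\rho_r\frac{(it)^r}{r!}+\rho_3^2\frac{(it)^6}{72}\Big).$$

Multiplying $N,n_1,\dots,n_s$ by a common integer does not change $Q$, $\sigma$ or $T_r$. Letting this integer tend to infinity in (2.1) and (3.4) shows that $Q|c_3|,\,Q|c_4|\le\sigma^2$. By Lemma 2,

$$N\sigma^2\le B^2\le\kappa_2\le2N\sigma^2,\qquad 0\le b\le b_N\le2/N=O(B^{-2}).$$

So Lemma 3 and (3.3) give

$$\rho_3=O(B^{-1}),\qquad \rho_2,\ \rho_4=O(B^{-2}). \tag{3.7}$$

For $B\ge1$, Lemmas 2 and 3 and the inequality $\lambda\ge B^2$ also give

$$\frac{\kappa_2}{B^2}-1=\frac{b_N-b}{1+b}=\rho_2+O(B^{-3}),\qquad \frac{\kappa_r}{B^r}=\frac{\rho_r}{(1+b)^{r/2}}+O(B^{-r})=\rho_r+O(B^{-3}),\quad r=3,4. \tag{3.8}$$

The rest is the classical argument; compare Petrov (1975) and Theorem 3 of MM. Write $u=1+|t|$.

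*Case $u\le B$.* By (2.3), (3.7) and (3.8), $\gamma(t/B)=e^{-t^2/2+z}$ with

$$z=\sum_{r=2}^4\rho_r\frac{(it)^r}{r!}+O(u^5B^{-3})=\rho_3\frac{(it)^3}6+O(u^4B^{-2})=O(u^3B^{-1}).$$

Hence $e^{-t^2/2}(1+z+z^2/2)=V(t)+O(u^7B^{-3}e^{-t^2/2})$. By Taylor's formula and (2.2),

$$e^{-t^2/2}\,|e^z-1-z-z^2/2|\le|z|^3e^{-t^2/2}\max(1,|e^z|)\le Cu^9B^{-3}e^{-t^2/5}.$$

*Case $u>B$.* Here the two terms are bounded separately. The first is at most $e^{-t^2/5}$ by (2.2), and $|V(t)|\le C(1+B^{-2})u^6e^{-t^2/2}$ by (3.7). It remains to note that $1+B^{-2}\le2u^3B^{-3}$. ∎

## 4. Asymptotic expansion in the local limit theorem for $\mu_0$.

Let $\phi$ be the standard normal density and $H_r=(-1)^r\phi^{(r)}/\phi$ the Hermite polynomials. The inverse Fourier transform of $(it)^re^{-t^2/2}$ is $H_r\phi$. So that of $W_N$ is

$$\hat W_N(x)=\phi(x)\left(1+\frac{H_3(x)M_3}{6\sqrt N}+\frac1N\Big(\frac{H_6(x)M_3^2}{72}+\frac{H_4(x)M_4}{24}+\frac{H_2(x)M_2}{4}\Big)\right). \tag{4.1}$$

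Put $x_k=(k-NQ)/(\sigma\sqrt N)$ and $u_k=(k-NQ)/\sqrt{\operatorname{Var}\mu_0}$.

**Theorem 2.** There is an absolute constant $C$ such that, whenever $s\ge2$ and $1\le n_l\le N-1$ for all $l$,

$$\sup_{k\in\mathbb Z}\left|\sigma\sqrt N\,P\{\mu_0=k\}-\hat W_N(x_k)\right|\le\frac C{(N\sigma^2)^{3/2}}, \tag{4.2}$$

$$\sup_{k\in\mathbb Z}\left|\sqrt{\operatorname{Var}\mu_0}\,P\{\mu_0=k\}-\hat W_N(u_k)+\frac{b_N}2H_2(u_k)\phi(u_k)\right|\le\frac C{\big(N\sigma^2(1+b_N)\big)^{3/2}}. \tag{4.3}$$

**Proof.** With $x=(k-\lambda)/B$, the inversion formula reads

$$B\,P\{\mu_0=k\}=\frac1{2\pi}\int_{|t|\le\pi B}e^{-itx}\gamma(t/B)\,dt.$$

Integrate the bound of Theorem 1, first with $b=0$ and then with $b=b_N$. ∎

Inequality (4.3) is Theorem 4 of MM, corrected as explained in Section 5. The remainder in Theorem 2 of MM is a constant times the sum of $N^{-3/2}E|\tilde g|^5$ and further positive terms. That theorem is therefore contained in the following statement.

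**Corollary 1.** Under the assumptions of Theorem 2, the left side of (4.2) is at most $CN^{-3/2}E|\tilde g|^5$.

**Proof.** Split the vector $(\xi_1,\dots,\xi_s)$ into two blocks $X,Y$ so that

$$P\{X\ne0,\ Y\ne0\}\ge\tfrac12P\{S\ge2\}.$$

This is possible because a uniformly random split separates any two given indices with probability $1/2$. Let $(X',Y')$ be an independent copy of $(X,Y)$. The event $\{X\ne0,\ Y\ne0,\ X'=0,\ Y'=0\}$ has probability at least $\sigma^2/2$. On it

$$g(X,Y)-g(X',Y)-g(X,Y')+g(X',Y')=1,$$

because the affine part of $g$ cancels. Each of the four values of $g$ here is distributed as $g$, so $P\{|g|\ge1/4\}\ge\sigma^2/8$. Hence $E|\tilde g|^5\ge2^{-13}\sigma^{-3}$, and (4.2) applies. ∎

## 5. The coefficients printed in MM.

**Remark 1.** The function (3.1) is the function $W_N$ defined in MM. Their definition is

$$W_N(t)=e^{-t^2/2}\Big(1+N^{-1/2}G_1(t)+N^{-1}\big(G_2(t)-G_2(0)\big)\Big).$$

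Here, with $U=t\tilde g+\sum_l\tau_l\tilde\xi_l$, the polynomials $G_1,G_2$ are the averages over independent standard normal $\tau_1,\dots,\tau_s$ of

$$P_1=\tfrac{i^3}6EU^3,\qquad P_2=\tfrac1{24}\big(EU^4-3(EU^2)^2\big)+\tfrac12P_1^2.$$

To evaluate them, put $\beta_l=E\tilde g^2\tilde\xi_l$ and $\delta_l=E\tilde\xi_l^3$. We have $\tilde\xi_l^2=1+\delta_l\tilde\xi_l$ and $E\tilde g=E\tilde g\tilde\xi_l=0$. Hence

$$EU^3=t^3M_3+3t^2\sum_l\beta_l\tau_l+3t\sum_{j\ne l}\tau_j\tau_lE\tilde g\tilde\xi_j\tilde\xi_l+\sum_l\delta_l\tau_l^3,$$

and $G_1(t)=(it)^3M_3/6$. Up to terms free of $t$, the averages of $(EU^3)^2$ and of $EU^4-3(EU^2)^2$ are, respectively,

$$t^6M_3^2+9t^4\sum_l\beta_l^2+18t^2\Big(M_2+\sum_l\beta_l\delta_l\Big)\qquad\text{and}\qquad t^4(E\tilde g^4-3)+6t^2\sum_l\beta_l\delta_l.$$

Substitution gives (3.1).

**Remark 2.** The explicit formula in Section 4 of MM differs from (4.1) in three places.

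- Its $M_2$ omits the mixed moments $E\tilde g\tilde\xi_j\tilde\xi_l$ and is identically zero. Such moments do appear in formula (15) of Mirakhmedov (2026).
- Its $M_4$ has the constant term $-3s$ in place of $-3$.
- It has the factor $1/32$ in place of $1/24$.

The printed version is false. Take $s=2$ and $n_1=n_2=N/2$, with $N$ divisible by $4$. Then $\sigma=1/4$ and $\tilde g=\tilde\xi_1\tilde\xi_2$, so $M_2=2$, $M_3=0$ and $M_4=-2$. Stirling's formula gives

$$\sigma\sqrt N\,P\{\mu_0=N/4\}=\frac{\sqrt N}4\binom{N/2}{N/4}^2\binom N{N/2}^{-1}=\frac1{\sqrt{2\pi}}\Big(1-\frac3{4N}+O(N^{-2})\Big).$$

This agrees with (4.1). The printed formula has $15/(32N)$ in place of $3/(4N)$, while the claimed error is $O(N^{-3/2})$.

**Remark 3.** Theorem 4 of MM adds $b_NH_2(u_k)$ to $\hat W_N(u_k)$, whereas (4.3) adds $-\frac12b_NH_2(u_k)\phi(u_k)$. In the example of Remark 2, $b_N=1/(N-1)$ and $u_0^2=N-1$. At $k=0$ the printed term therefore tends to $1$, while all other terms tend to $0$. So this term also has to be corrected.
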